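# One, Two, or log log Many: Rounds of Interaction for Locally Private Logistic Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse probability weighting has two phases: learning why values are missing, and fitting a weighted regression. We study how many rounds of communication this task needs under $\epsilon$-local differential privacy, $\epsilon\le1$. In our model, the explanatory variable of a logistic regression is observed with probability $1/\psi(\langle\alpha^*,W\rangle)$. The attributes $W\in[-1,1]^d$ are always observed and sub-Gaussian, $\alpha^*$ is unknown with $\|\alpha^*\|_1\le1$, and $\psi$ is a known analytic function with positive derivative. Suppose there are $d^{k+\theta}/\epsilon^2$ users, where $0<\theta<1$ and the fixed integer $k$ is large enough for $\psi$, and the target excess risk is $\delta^2$ for a small $\delta\ge d^{-\theta/7}$. We prove that the optimal number of rounds is one if $\psi$ is a polynomial, two if $\psi$ is any other rational function, and $\Theta(\log\log(1/\delta))$ otherwise. For logistic missingness it is $\log_{2k-1}\log(1/\delta)+O(1)$ for every $k\ge2$. For that mechanism we also find the asymptotic exponent of $d$ in the sample complexity of any fixed number of rounds, as $\delta\to0$ with $d\ge1/\delta$. The lower bounds allow arbitrary messages and repeated questioning of the same users.

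**Keywords:** missing data, local differential privacy, logistic regression, round complexity, Padé approximation

## 1. Introduction

Logistic regression models a binary response $Y$ by $\Pr(Y=1\mid X)=\sigma(\beta_0+\beta_1X)$, where $\sigma(u)=1/(1+e^{-u})$. In a survey, $X$ is often missing, and the chance of this depends on other attributes of the respondent. Inverse probability weighting (IPW) [18] corrects the resulting bias by dividing each complete record's loss by its estimated probability of being complete.

Ono and Minami [16] brought this method to local differential privacy (LDP), where even the fact that a value is missing must be hidden. Their preparation phase learns a logistic model of missingness given $Y$, and their main phase runs the weighted regression. Both phases use stochastic gradient descent, so $n$ users communicate in $2n$ consecutive steps. They leave lower bounds as future work.

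A survey can afford only a few waves of questions, and nonresponse usually depends on many attributes, such as age, region and occupation. We therefore ask whether two phases can be two *rounds* when missingness depends on $d$ attributes and the number of users is polynomial in $d$.

The answer depends on an algebraic property of the missingness model. Write the observation probability as $1/\psi(\langle\alpha^*,W\rangle)$. We assume bounded sub-Gaussian attributes, $\|\alpha^*\|_1\le1$, an analytic $\psi$ with $\psi'>0$, and $\epsilon\le1$. Take $d^{k+\theta}/\epsilon^2$ users, with $k$ a sufficiently large fixed integer and $0<\theta<1$. To reach excess risk $\delta^2$, for small $\delta\ge d^{-\theta/7}$, the optimal number of rounds is as follows (Theorem 1).

| weight function $\psi$ | example | rounds |
|---|---|---|
| polynomial | linear weights | $1$ |
| other rational | linear probability model | $2$ |
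| not rational | logistic, probit | $\Theta(\log\log(1/\delta))$ |

Thus, when two rounds do not suffice, no constant number does.

For the logistic mechanism we obtain a sharper law (Theorem 2). With $r$ rounds and a number of users between roughly $d^k/\epsilon^2$ and $d^{k+1}/\epsilon^2$, the best attainable $\delta$ in sufficiently high dimension is

$$\big(\Theta(1)/k\big)^{(k+1)(2k-1)^{r-1}}.$$

In particular, as $\delta\to0$ with $d\ge1/\delta$, two rounds require exactly

$$\epsilon^{-2}\,d^{(1+o(1))\sqrt{\log(1/\delta)/\log\log(1/\delta)}}$$

users. Rational approximation drives both sides. Our algorithm replaces the odds of missingness by a Padé approximant. Our lower bound uses the absence of an exact rational formula to hide each group of relevant attributes behind the previous group.

## 2. Local Differential Privacy

There are $n$ users, and user $i$ holds a record $R_i$. Throughout, $0<\epsilon\le1$.

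**Definition 1.** An *$r$-round protocol*, $r\ge1$, begins with public randomness. In each round, all users send messages simultaneously. Each message is drawn independently from a distribution determined by the sender's record and the transcript of earlier rounds. The output is computed from the transcript. The protocol is *$\epsilon$-LDP* if changing one record changes the probability of any set of transcripts, public randomness included, by a factor of at most $e^\epsilon$.

This is the fully interactive notion of privacy [11] adopted in [16]. A user may speak in every round, and we do not require the budget to be split among rounds by a composition rule.

Our algorithms need one primitive. It estimates a polynomial in a vector $v$ that the aggregator may choose afterwards. The randomizer is the one-dimensional case of private sampling [9].

**Algorithm 1: Polynomial Submission**

> **Input:** bounded functions $g_0,\dots,g_k$ of a record, which contains $W\in[-1,1]^d$.
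>
> 1. Assign a fresh group of users to each $j\le k$ with $g_j\ne0$ and each $A\in[d]^j$.
> 2. Each user in that group submits $\pm\frac{e^\epsilon+1}{e^\epsilon-1}$, with mean $g_j(R)W_{A_1}\cdots W_{A_j}/\|g_j\|_\infty$. Let $\bar Z_A$ be the group average.
>
> **Output:** $\hat\Phi(v)=\sum_j\|g_j\|_\infty\sum_{A\in[d]^j}\bar Z_A\,v_{A_1}\cdots v_{A_j}$.

**Lemma 1.** *Algorithm 1 is $\epsilon$-LDP. Let $\Phi(v)=\mathbb E\sum_jg_j(R)\langle v,W\rangle^j$ and $\Gamma=1+\sum_j2^j\|g_j\|_\infty$. For $d\ge2$ and $\tau,\gamma\in(0,1/2)$, a total of $O(\Gamma^2d^k(\epsilon\tau)^{-2}\log(d^k/\gamma))$ users ensures*

$$\sup_{\|v\|_1\le2}|\hat\Phi(v)-\Phi(v)|\le\tau$$

*with probability at least $1-\gamma$.*

*Proof.* Each message has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$, which gives privacy. There are at most $2d^k$ groups. By Hoeffding's inequality and a union bound, every $\bar Z_A$ is within $\tau/\Gamma$ of its mean with the stated probability. The error at $v$ is then at most $\sum_j\|g_j\|_\infty\|v\|_1^j\,\tau/\Gamma\le\tau$. □

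We call $\tau$ the *tolerance*.

## 3. Problem Formulation

The users hold independent copies of $R=(W,M,(1-M)X)$. Here $X\in[-1,1]$ is the explanatory variable, and $M\in\{0,1\}$ equals $1$ when $X$ is missing. The vector $W\in[-1,1]^d$ is always observed. Its first two coordinates are $W_1=1$ and $W_2=2Y-1$.

Fix $\kappa\ge2$ and a function $\psi$, real analytic on a neighborhood of $[-1,1]$, with $\psi>1$ and $\psi'>0$ on $[-1,1]$. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm. We assume the following.

- **(A1)** $\Pr(Y=1\mid X)=\sigma(\langle\beta^*,X'\rangle)$, where $X'=(1,X)$ and $\beta^*$ lies in the Euclidean disc $\mathcal B$ of radius $\sqrt2$.
- **(A2)** $\Pr(M=0\mid W,X)=1/\psi(\langle\alpha^*,W\rangle)$, where $\alpha^*\in\mathcal A=\{\alpha:\|\alpha\|_1\le1\}$.
- **(A3)** $\|\langle v,W\rangle\|_p\le\kappa\sqrt p\,\|\langle v,W\rangle\|_2$ for all $v\in\mathbb R^d$ and $p\ge2$.

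The parameters and the distribution are otherwise unknown. The logistic mechanism is $\psi(u)=1+e^u$. With $d=2$, it gives the model of [16], up to the coding of $Y$ and the choice of parameter set. We write $\omega=\psi-1$ for the odds of missingness.

Let $\ell(\beta;X,Y)$ be the cross entropy loss and $\mathcal L(\beta)=\mathbb E\,\ell(\beta;X,Y)$. A protocol is **$\delta$-accurate** if it is $\epsilon$-LDP and, under every distribution satisfying (A1)–(A3), its output $\hat\beta\in\mathcal B$ satisfies

$$\mathcal L(\hat\beta)-\mathcal L(\beta^*)\le\delta^2$$

with probability at least $2/3$. Since $\nabla\mathcal L(\beta^*)=0$ and $1/10\le\sigma'\le1/4$ on $[-2,2]$, every $\beta\in\mathcal B$ satisfies

$$\tfrac1{20}\|\langle\beta-\beta^*,X'\rangle\|_2^2\le\mathcal L(\beta)-\mathcal L(\beta^*)\le\tfrac18\|\langle\beta-\beta^*,X'\rangle\|_2^2.\tag{1}$$

The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. We detect rationality through the Hankel determinants

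$$H_k(a)=\det\left(\frac{\psi^{(i+j+1)}(a)}{(i+j+1)!}\right)_{0\le i,j<k}.$$

The following criterion is classical.

**Lemma 2.** *If $H_k$ vanishes identically on $(-1,1)$, then $\psi$ is rational of degree less than $k$.*

*Proof.* Consider the Wronskian at $a$ of the $2k$ functions $x^i$ and $x^i\psi(x)$, $0\le i<k$. Replacing $x^i$ by $(x-a)^i$ leaves it unchanged. The resulting matrix is block triangular, and its determinant is a nonzero constant times $H_k(a)$. Analytic functions on an interval with identically zero Wronskian are linearly dependent [3]. Hence $q\psi=p$ for polynomials $p$ and $q\ne0$ of degree less than $k$. □

## 4. LDP-based Logistic Regression

Fix $k\ge2$ and put $K=2k-1$. Each algorithm below takes one round and contacts fresh users only through Algorithm 1. Any combination of them is therefore $\epsilon$-LDP, with at most one bit sent per user. We do not bound the aggregator's running time.

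### 4.1 Preparation Phase

An *approximant of order $\nu$* is a family of polynomials $p_a,q_a$ of degree less than $k$, with coefficients continuous in $a\in[-1,1]$, such that $q_a(0)=1$ and

$$|q_a(u)\,\omega(a+u)-p_a(u)|\le C|u|^\nu\qquad(a,\ a+u\in[-1,1]).\tag{2}$$

Taylor's theorem with $q_a=1$ always gives order $k$.

If $H_{k-1}$ has no zero on $[-1,1]$, Padé approximation gives order $K$. Indeed, require the coefficients of $u^k,\dots,u^{2k-2}$ in $q_a(u)\omega(a+u)$ to vanish. This linear system for $q_a$ has determinant $\pm H_{k-1}(a)$. Then let $p_a$ consist of the terms of lower degree.

For $\omega(u)=e^u$ we can take $p_a(u)=e^ap(u)$ and $q_a(u)=p(-u)$, where

$$p(u)=\sum_{j<k}\frac{u^j}{j!}\prod_{i=0}^{j-1}\frac{k-1-i}{2k-2-i}.$$

The classical remainder formula (see [1]) is

$$e^up(-u)-p(u)=\frac{(-1)^{k-1}u^K}{(2k-2)!}\int_0^1s^{k-1}(1-s)^{k-1}e^{us}\,ds.\tag{3}$$

Its absolute value is at most $e^2|u|^K/K!$ on $[-2,2]$.

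**Algorithm 2: Rational Update**

> **Input:** $\alpha\in\mathcal A$, an approximant, and a radius $\rho\in(0,\infty]$.
>
> 1. With $a=\langle\alpha,W\rangle$, use Algorithm 1 to estimate $S(v)=\mathbb E\langle v,W\rangle^2$ and
> $$\Phi(v)=\mathbb E\int_0^{\langle v,W\rangle}\big[(1-M)p_a(u)-Mq_a(u)\big]\,du.$$
> 2. Let $v$ minimize $\hat\Phi$ subject to $\alpha+v\in\mathcal A$ and $\hat S(v)\le2\rho^2$.
>
> **Output:** $\alpha^+=\alpha+v$.

### 4.2 Main Phase

The main phase expands the weights around an earlier estimate. It can therefore run in the same round as the last preparation step.

**Algorithm 3: Deferred Weighting**

> **Input:** $\alpha\in\mathcal A$, known before the round, and $\alpha^+\in\mathcal A$, known after it.
>
> 1. Take a $\sqrt\tau$-net of $\mathcal B$ with $O(1/\tau)$ points. For each $\beta$ in the net, use Algorithm 1 to estimate
> $$\Phi_\beta(v)=\mathbb E\Big[(1-M)\,\ell(\beta;X,Y)\sum_{j=0}^k\frac{\psi^{(j)}(\langle\alpha,W\rangle)}{j!}\langle v,W\rangle^j\Big].$$
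>
> **Output:** the net point $\hat\beta$ minimizing $\hat\Phi_\beta(\alpha^+-\alpha)$.

As in [16], a user whose value is missing submits a randomized zero.

## 5. Utility Analysis

Our first theorem classifies missingness models by the interaction they require.

**Theorem 1.** *Fix $\psi$, $\kappa$, an integer $k\ge2$ and $\theta\in(0,1)$. There are $\delta_0,C>0$ with the following property. Let $n=\lceil d^{k+\theta}/\epsilon^2\rceil$ and $d^{-\theta/7}\le\delta\le\delta_0$. Let $r^*$ be the least number of rounds of a $\delta$-accurate protocol with $n$ users under (A1)–(A3).*

*(a) If $\psi$ is a polynomial of degree less than $k$, then $r^*=1$.*

*(b) If $\psi$ is rational of degree less than $k$ and is not a polynomial, then $r^*=2$.*

*(c) If $\psi$ is neither rational of degree less than $k$ nor a polynomial of degree $k$, then*

$$\log_{2k-1}\log(1/\delta)-C\le r^*\le\log_k\log(1/\delta)+C.$$

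*If in addition $H_{k-1}$ has no zero on $[-1,1]$, then $|r^*-\log_{2k-1}\log(1/\delta)|\le C$.*

The last condition always holds for $k=2$, since $H_1=\psi'$. For the logistic mechanism it holds for every $k$, since $H_j(a)=e^{ja}H_j(0)$ is nonzero by Lemma 2. The only case not covered is a polynomial of degree exactly $k$.

For the logistic mechanism, we can make the bounds uniform in both $k$ and $r$.

**Theorem 2.** *Assume (A1)–(A3) with $\psi(u)=1+e^u$. There are $c,C>0$, depending only on $\kappa$, such that the following holds for all $k\ge2$, $r\ge1$ and $\delta\in(0,1)$. Put $m=(k+1)(2k-1)^{r-1}$.*

*(a) If $\delta\ge(C/k)^m$, a $\delta$-accurate $r$-round protocol exists whenever*

$$n\epsilon^2\ge C\,rk\,d^k\delta^{-6}\log(rd/\delta).\tag{4}$$

*(b) If $\delta\le(c/k)^m$ and $d\ge8rk$, every $\delta$-accurate $r$-round protocol has*

$$n\epsilon^2\ge\frac cr\Big(\frac d{4rk}\Big)^{k+1}.\tag{5}$$

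**Corollary 1.** *In the setting of Theorem 2, fix $r$, and let $n_r$ be the least number of users of a $\delta$-accurate $r$-round protocol. As $\delta\to0$, uniformly over $d\ge1/\delta$ and $\epsilon\le1$,*

$$\frac{\log(n_r\epsilon^2)}{\log d}=(1+o(1))\left(\frac r{2^{r-1}}\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{1/r}.$$

*Proof.* Let $k_*$ be the leading term on the right, and fix $\gamma\in(0,1)$. For integers $k\sim(1\pm\gamma)k_*$,

$$m(\log k+O(1))\sim(1\pm\gamma)^r\log(1/\delta).$$

So Theorem 2(a) applies to the larger $k$ and Theorem 2(b) to the smaller. Since $d\ge1/\delta$, the right sides of (4) and (5) are $d^{(1+o(1))k}$. Let $\gamma\to0$. □

We prove the upper bounds here and the lower bounds in Section 6.

Every call of Algorithm 1 uses tolerance $\tau=c\delta^2$ for a small constant $c$. There are $O(r+1/\tau)$ calls of degree at most $k$, and possibly $d$ calls of degree $k-1$. In each call $\Gamma$ is bounded in terms of $\psi$ and $k$. For the logistic mechanism it is bounded absolutely, because all coefficients of degree $j$ are $O(1/j!)$. By Lemma 1, condition (4) makes all calls succeed with probability at least $2/3$. We work on this event and write

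$$E(\alpha)=\|\langle\alpha-\alpha^*,W\rangle\|_2.$$

**Lemma 3.** *With $V=\langle\alpha^+-\alpha,W\rangle$, Algorithm 3 satisfies*

$$\sqrt{\mathcal L(\hat\beta)-\mathcal L(\beta^*)}\le C\Big(\|\psi'\|_\infty E(\alpha^+)+\frac{\|\psi^{(k+1)}\|_\infty}{(k+1)!}\|V^{k+1}\|_2+\sqrt\tau\Big),$$

*where $C$ is absolute and the sup norms are over $[-1,1]$.*

*Proof.* By (A2), $\Phi_\beta(\alpha^+-\alpha)=\mathbb E[(1+\xi)\ell(\beta;X,Y)]$, where $\xi$ is the relative error of the Taylor polynomial as an estimate of $\psi(\langle\alpha^*,W\rangle)$. Since $\psi>1$, the first two terms in parentheses bound $\|\xi\|_2$.

Let $x$ be the excess risk of $\hat\beta$. Compare $\hat\beta$ with a net point within $\sqrt\tau$ of $\beta^*$. The loss is $1$-Lipschitz in the linear predictor, so (1) and the Cauchy–Schwarz inequality give

$$x\le\tau/4+2\tau+\|\xi\|_2\big(\sqrt{20x}+\sqrt{2\tau}\big).$$

Hence $\sqrt x\le C(\|\xi\|_2+\sqrt\tau)$. □

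**Lemma 4.** *Consider Algorithm 2, and put $\Delta=\langle\alpha^*-\alpha,W\rangle$.*

*(i) For an approximant of order $\nu\ge2$, there are $C,\rho_0>0$ such that, if $\max\{E(\alpha),\sqrt\tau\}\le\rho\le\rho_0$, then*

$$E(\alpha^+)\le C\max\{E(\alpha)^\nu,\sqrt\tau\}.$$

*(ii) For the logistic approximant, $\rho=\infty$ and $k$ above an absolute constant,*

$$E(\alpha^+)\le C\max\{\|\Delta^K\|_2/K!,\sqrt\tau\}$$

*for every $\alpha\in\mathcal A$, with $C$ absolute.*

*Proof.* Let $v^*=\alpha^*-\alpha$ and $V=\langle v,W\rangle$. Given $W$, the integrand of $\Phi$ has mean

$$G(u)=\frac{p_a(u)-\omega(a+\Delta)q_a(u)}{\psi(a+\Delta)}.$$

In both cases $v^*$ is feasible, so

$$2\tau\ge\Phi(v)-\Phi(v^*)=\mathbb E[G(\Delta)(V-\Delta)]+\mathbb E\int_\Delta^V(V-u)G'(u)\,du.\tag{6}$$

We claim that the last term is at least $c\|V-\Delta\|_2^2$.

In case (i), (2) gives $p_a'(0)-\omega(a)q_a'(0)=\psi'(a)>0$. Thus $G'(u)\ge c-C(|u|+|\Delta|)$ for $|u|\le2$. Feasibility gives $\|V\|_2\le2\rho$. By (A3),

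$$\mathbb E[(|V|+|\Delta|)(V-\Delta)^2]\le3\rho\|V-\Delta\|_4^2\le12\kappa^2\rho\|V-\Delta\|_2^2.$$

The claim follows when $\rho_0$ is small.

In case (ii), $G'(u)=e^a[p'(u)+e^\Delta p'(-u)]/\psi(a+\Delta)$. The $j$-th coefficient of $p$ lies in $[0,2^{-j}/j!]$ and tends to the upper endpoint as $k\to\infty$. Hence $p'(u)\to e^{u/2}/2$ uniformly on $[-2,2]$, and $G'\ge c$ for large $k$. This proves the claim.

Since $\|V-\Delta\|_2=E(\alpha^+)$, (6) yields $E(\alpha^+)\le C(\|G(\Delta)\|_2+\sqrt\tau)$. Apply (2) and (A3) in case (i), and (3) in case (ii). □

### 5.1 Upper Bounds in Theorem 1

Taking $\delta_0$ small forces $d$ to be large. Since $\delta^{-6}\le d^{6\theta/7}$, condition (4) holds for $r=O(\log\log d)$.

*Parts (a) and (b).* Write $\omega=p/q$ with degrees less than $k$ and $q>0$ on $[-1,1]$. In one round, use $d$ calls of degree $k-1$ to estimate the coordinates of

$$U(\alpha)=\mathbb E\big[\{(1-M)p(\langle\alpha,W\rangle)-Mq(\langle\alpha,W\rangle)\}W\big].$$

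Let $\hat\alpha$ minimize $\|\hat U\|_\infty$ over $\mathcal A$. Since $U(\alpha^*)=0$, we have $\|U(\hat\alpha)\|_\infty\le2\tau$. With $\hat a=\langle\hat\alpha,W\rangle$ and $a^*=\langle\alpha^*,W\rangle$,

$$4\tau\ge\langle U(\hat\alpha),\hat\alpha-\alpha^*\rangle=\mathbb E\Big[\frac{q(\hat a)}{\psi(a^*)}\big(\omega(\hat a)-\omega(a^*)\big)(\hat a-a^*)\Big]\ge cE(\hat\alpha)^2.$$

For (a), run Algorithm 3 in the same round with $\alpha=0$ and $\alpha^+=\hat\alpha$. For (b), run it in a second round with $\alpha=\alpha^+=\hat\alpha$. The Taylor remainder in Lemma 3 vanishes in both cases, so the protocol is $\delta$-accurate. These two protocols do not need (A3).

*Part (c).* We first obtain a warm start by Frank–Wolfe steps (see [10]). The convex function

$$\Psi(\alpha)=\mathbb E\Big[(1-M)\int_0^{\langle\alpha,W\rangle}\psi(u)\,du-\langle\alpha,W\rangle\Big]$$

has zero gradient at $\alpha^*$. Its Hessian lies between two positive multiples of $\mathbb EWW^\top$. Hence the gap $g=\Psi(\alpha)-\Psi(\alpha^*)$ satisfies $cE(\alpha)^2\le g\le C$.

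In each round, estimate $v\mapsto\langle\nabla\Psi(\alpha),v\rangle$, minimize the estimate subject to $\alpha+v\in\mathcal A$, and move to $\alpha+\gamma v$. The new gap is at most $(1-\gamma)g+2\gamma\tau+C\gamma^2$. For any fixed $\rho>0$, small constants $\gamma$ and $\delta_0$ therefore give $E(\alpha)\le\rho$ in $O(1)$ rounds.

Let $C\ge1$ be the constant of Lemma 4(i). Choose $\rho\le\rho_0$ with $C^{1/(\nu-1)}\rho\le1/2$, and make $\delta_0$ small enough that $C\sqrt\tau\le\rho$. Induction on $C^{1/(\nu-1)}E(\alpha)$ shows that $t$ further runs of Algorithm 2 give

$$E(\alpha)\le\max\{2^{-\nu^t},C\sqrt\tau\}.$$

Take $t=\log_\nu\log(1/\delta)+O(1)$ and finish with Algorithm 3, using $\alpha^+=\alpha$. The choices $\nu=k$ and $\nu=K$ give the two upper bounds. □

### 5.2 Upper Bound in Theorem 2

We may assume that $k$ exceeds a constant depending on $\kappa$, since enlarging $C$ makes the hypothesis vacuous for smaller $k$.

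Start from $\alpha_0=0$ and apply Algorithm 2 with $\rho=\infty$ to obtain $\alpha_1,\dots,\alpha_r$. In the first step $|\Delta|\le1$, and $C/K!\le(3/k)^K$ for large $k$. In later steps, (A3) gives

$$\frac{C\|\Delta^K\|_2}{K!}\le\frac{C(\kappa\sqrt{2K})^K}{K!}E(\alpha_t)^K\le E(\alpha_t)^K.$$

By Lemma 4(ii) and induction,

$$E(\alpha_t)\le\max\{(3/k)^{K^t},C\sqrt\tau\}\qquad(t\ge1).$$

In round $r$, also run Algorithm 3 with $\alpha=\alpha_{r-1}$ and $\alpha^+=\alpha_r$. If $r=1$, then $|V|\le1$, so $\|V^{k+1}\|_2/(k+1)!\le(3/k)^{k+1}$. If $r\ge2$, then (A3) bounds this quantity by $\max\{E(\alpha_{r-1}),E(\alpha_r)\}^{k+1}$ for large $k$.

Since $K\ge k+1$, Lemma 3 bounds the square root of the excess risk by $C(3/k)^m+C\sqrt\tau$. This proves Theorem 2(a). □

## 6. Lower Bounds

We hide $r$ levels of $K=2k-1$ relevant bits among the attributes. The distribution is arranged so that a level can be detected only through correlations involving at least $k$ bits of the preceding level. The sign of the regression slope is placed behind the last level.

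### 6.1 Hiding a Function behind One Level

Call a function on $\{\pm1\}^K$ *high* if its Fourier coefficients vanish on all sets of size less than $k$. Write $u=\sum_iz_i$. For uniform $z$ and smooth $g$, repeated use of $\frac12[g(x+b)-g(x-b)]=\frac12\int_{-b}^bg'(x+s)\,ds$ shows that

$$\mathbb E\Big[g(a+bu)\prod_{i\in I}z_i\Big]=b^{|I|}g^{(|I|)}(\xi)\quad\text{for some }\xi\text{ with }|\xi-a|\le Kb.\tag{7}$$

We need an interval $J=[a_0-\eta,a_0+\eta]\subset[-1,1]$ with two properties.

- **(J1)** $\psi^{(k+1)}$ has no zero on $J$, and $\max_J\psi\le2\min_J\psi$.
- **(J2)** For some $\Lambda\ge1$, whenever $b>0$ and $|a-a_0|+Kb\le\eta$, there is a linear operator $B_{a,b}$ on the symmetric functions on $\{\pm1\}^K$ with the following properties. Its norm, with respect to the sup norm, is at most $(\Lambda/b)^K$. For every $F$, both $B_{a,b}F$ and $F+\omega(a+bu)B_{a,b}F$ are high.

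**Lemma 5.** *Under the hypothesis of Theorem 1(c), such an interval exists. For the logistic mechanism, one can take $J=[-1/4,1/4]$ and $\Lambda=10$ for every $k$.*

*Proof.* By Lemma 2 and analyticity, some $a_0\in(-1,1)$ has $H_k(a_0)\ne0$ and $\psi^{(k+1)}(a_0)\ne0$. Property (J1) holds for small $\eta$.

Let $e_j(z)$ be the $j$-th elementary symmetric polynomial. We seek $B_{a,b}F=\sum_{j=k}^Kc_je_j$, which is automatically high. Fix a set $I$ of size $i<k$. The Fourier coefficient of $\omega(a+bu)e_j$ at $I$ is the sum, over sets $I'$ of size $j$, of the coefficients of $\omega(a+bu)$ at $I\triangle I'$. There are $\binom{K-i}{j-i}$ sets $I'\supset I$, and all others have $|I\triangle I'|\ge j-i+2$. By (7), this sum equals $b^{j-i}Q_{ij}$, where

$$Q_{ij}=\frac{(K-i)!}{(K-j)!}\cdot\frac{\psi^{(j-i)}(a_0)}{(j-i)!}+O(\eta)\qquad(0\le i<k\le j\le K).$$

Without the error term, this $k\times k$ matrix has determinant equal to a nonzero multiple of $H_k(a_0)$. Thus $Q^{-1}$ is uniformly bounded for small $\eta$.

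Let $\hat F_i$ be the common Fourier coefficient of $F$ on sets of size $i$. The remaining requirement in (J2) is

$$\sum_jQ_{ij}\,b^jc_j=-b^i\hat F_i\qquad(i<k).$$

Its solution is linear in $F$ and has $|c_j|\le Cb^{-K}\|F\|_\infty$. This proves (J2).

For the logistic mechanism, (J1) is immediate, and we give an explicit operator. Every function $g$ of one bit has a unique expansion

$$g(z)=c_1z+c_2ze^{bz},\qquad c_2=\frac{g(1)+g(-1)}{2\sinh b}.$$

The projections onto the two terms have norms at most $3/b$ and $2/b$. Applying them in all coordinates gives $F=\sum_IF_I$, where

$$F_I=c_I\prod_{i\in I}z_i\prod_{i\notin I}z_ie^{bz_i},\qquad\sum_I\|F_I\|_\infty\le(5/b)^K\|F\|_\infty.$$

If $|I|\ge k$, then $F_I$ is high. Otherwise the complement of $I$ has at least $k$ elements, so $e^{-bu}F_I$ is high. Hence

$$B_{a,b}F=-e^{-a-bu}\sum_{|I|<k}F_I$$

has the required properties. It commutes with permutations of the bits, so it preserves symmetry. □

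### 6.2 Stacking the Levels

Let $z_1,\dots,z_r\in\{\pm1\}^K$ have coordinate sums $u_1,\dots,u_r$. Put $L=\max\{1,\|\psi'\|_\infty\}$ and define

$$b_1=\frac\eta{2K},\qquad b_{t+1}=\frac{2^{-t}}{100LK}\Big(\frac{b_t}\Lambda\Big)^K,\qquad h_t=a_0+\sum_{s\le t}b_su_s.$$

Then $b_{t+1}\le b_t/600$ and $K\sum_tb_t\le\eta$, so every $h_t$ takes values in $J$. Take logarithms in the recursion, divide by $K^t$ and sum over $t$. Since $K\ge3$, we get

$$b_r\ge\Big(\frac{\eta}{60K\Lambda^2L}\Big)^{K^{r-1}}.\tag{8}$$

Call a set of bits *admissible* if it is contained in level $1$, or if its highest level is $s\ge2$ and it contains at least $k$ bits of level $s-1$. Let $\mathcal F_t$ be the space of functions of $z_1,\dots,z_t$ that are symmetric within each level. Let $\mathcal V_t\subset\mathcal F_t$ consist of those whose Fourier expansions use only admissible sets.

**Lemma 6.** *Suppose $r=1$ or (J2) holds. There is $f\in\mathcal V_r$ with $\omega(h_r)f\in\mathcal V_r$ and $\|f-1\|_\infty\le0.1$.*

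*Proof.* Put $N_t=(\Lambda/b_t)^K$. We construct functions $f_t$ and linear operators $T_t:\mathcal F_t\to\mathcal V_t$ such that

$$f_t,\ \omega(h_t)f_t\in\mathcal V_t,\qquad\|T_t\|\le N_t,\qquad F+\omega(h_t)T_tF\in\mathcal V_t\quad(F\in\mathcal F_t).$$

Since $\mathcal V_1=\mathcal F_1$, we can start with $f_1=1$ and $T_1=0$.

For $F\in\mathcal F_{t+1}$, let $\bar F$ be its average over $z_{t+1}$. Define

$$\tilde TF=T_t\bar F+B_{h_{t-1},b_t}(F-\bar F),$$

where the second operator acts on $z_t$ with the other levels fixed. Call the second summand $A$. Both $A$ and $F-\bar F+\omega(h_t)A$ are high in $z_t$. By linearity, both have mean zero in $z_{t+1}$. Hence they lie in $\mathcal V_{t+1}$. Together with the induction hypothesis, this gives

$$\tilde TF\in\mathcal V_{t+1},\qquad F+\omega(h_t)\tilde TF\in\mathcal V_{t+1},\qquad\|\tilde T\|\le3N_t.$$

It remains to replace $h_t$ by $h_{t+1}$. Let $\Omega$ be multiplication by $\omega(h_{t+1})-\omega(h_t)$. Then

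$$\|\Omega\|\le LKb_{t+1}=2^{-t}/(100N_t).$$

By the Neumann series, $T_{t+1}=\tilde T(\mathrm{Id}-\Omega\tilde T)^{-1}$ is well defined and has norm at most $6N_t\le N_{t+1}$. With $F'=(\mathrm{Id}-\Omega\tilde T)^{-1}F$,

$$F+\omega(h_{t+1})T_{t+1}F=F'+\omega(h_t)\tilde TF'\in\mathcal V_{t+1}.$$

Finally, set $f_{t+1}=f_t+T_{t+1}\Omega f_t\in\mathcal V_{t+1}$. Then

$$\omega(h_{t+1})f_{t+1}=\omega(h_t)f_t+\big[\Omega f_t+\omega(h_{t+1})T_{t+1}\Omega f_t\big]\in\mathcal V_{t+1}.$$

Also $\|f_{t+1}-f_t\|_\infty\le0.06\cdot2^{-t}\|f_t\|_\infty$. Therefore $\|f_r-1\|_\infty\le e^{0.06}-1<0.1$. □

### 6.3 Two Regression Models

Assume $d\ge8rk$. Among coordinates $3,\dots,d$, choose $rK$ disjoint groups of size

$$D=\Big\lfloor\frac{d-2}{rK}\Big\rfloor\ge\frac d{4rk}.$$

Place each bit of $z_1,\dots,z_r$ at an independent uniform position in its own group. Let $S_t$ denote the positions of level $t$, and $S=(S_1,\dots,S_r)$.

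Let $\mathbb E_0$ denote expectation when $W_2,\dots,W_d$ are uniform signs. Let $\chi$ be the product of $k+1$ bits of level $r$, which is possible because $K\ge k+1$. For $\zeta\in\{-1,0,1\}$, define a distribution $P^\zeta$ as follows.

- The vector $W$ has density $\psi(h_r)f/Z$ with respect to uniform signs, where $Z=\mathbb E_0[\psi(h_r)f]$.
- Given $W$, the variable $X\in\{\pm1\}$ has mean $\zeta W_2\chi/(2f)$.
- Given $(W,X)$, we have $M=0$ with probability $1/\psi(h_r)$.

We check the assumptions. Condition (A2) holds because $|a_0|+K\sum_tb_t\le1$.

By (J1) and Lemma 6, the maximum of the density of $W$ is at most three times its minimum. Affine functions $g$ of uniform signs satisfy $\|g\|_p\le\sqrt{p-1}\,\|g\|_2$ [15, Chapter 9]. Changing measure gives (A3) with constant $\sqrt3\le\kappa$.

For (A1), the pair $(X,W_2)$ takes the value $(x,y)$ with probability $(1+\zeta\mu xy)/4$, where

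$$\mu=\frac{\mathbb E_0[\psi(h_r)\chi]}{2Z},\qquad|\mu|\le\frac59.$$

So (A1) holds with $\beta^*=\big(0,\ \zeta\log\frac{1+\mu}{1-\mu}\big)\in\mathcal B$. Since $\psi^{(k+1)}$ has constant sign on $J$, (7) gives

$$|\mu|\ge\frac{\min_J|\psi^{(k+1)}|}{3\max_J\psi}\;b_r^{k+1}.\tag{9}$$

The parameters for $\zeta=\pm1$ are at distance at least $4|\mu|$, and $X$ is a uniform sign. If $\delta\le|\mu|/3$, then by (1) no output has excess risk at most $\delta^2$ under both. For every $S$, the two transcript distributions of a $\delta$-accurate protocol must then be at total variation distance at least $1/3$.

### 6.4 One Level per Round

We now regard $P^\zeta$ as a law of the record. Let $P_t$ be obtained from $P^0$ by replacing the bits of levels above $t$ with fresh uniform signs. It depends only on $S_1,\dots,S_t$. Write $P[\phi]$ for an expectation under $P$.

**Lemma 7.** *For every fixed function $\phi$ of the record and all fixed $S_1,\dots,S_{t-1}$,*

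$$\mathbb E_{S_t,\dots,S_r}\big((P^\zeta-P_t)[\phi]\big)^2\le81\|\phi\|_\infty^2D^{-(k+1)}.$$

*Proof.* The pair $o=(M,(1-M)X)$ has three possible values. The corresponding densities under $P^\zeta$, as functions of $W$, are

$$\frac{\omega(h_r)f}Z\qquad\text{and}\qquad\frac{f\pm\zeta W_2\chi/2}{2Z}.$$

Let $A_o$ be the difference from the corresponding density under $P_t$. Then $|A_o|\le3$.

By Lemma 6, each set in the Fourier support of $A_o$ is either the set of $W_2\chi$ or an admissible set with highest level above $t$. In both cases it has at least $k+1$ coordinates in the groups of levels $t,\dots,r$, all of them at hidden positions. A fixed set has this property with probability at most $D^{-(k+1)}$.

Apply the Cauchy–Schwarz inequality on the Fourier support of $A_o$, followed by Parseval's identity:

$$\mathbb E_{S_t,\dots,S_r}\big(\mathbb E_0[A_o\,\phi(W,o)]\big)^2\le9\|\phi\|_\infty^2D^{-(k+1)}.$$

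Summing over the three values of $o$ costs a further factor of $9$. □

**Lemma 8.** *If $\delta\le|\mu|/3$, every $\delta$-accurate $r$-round protocol satisfies (5) with an absolute constant $c$.*

*Proof.* Our records range over a finite set, so all message distributions have densities. Statements about densities below hold almost everywhere.

Fix a round $t$, the preceding transcript and a user. The likelihood of the transcript factors over users. Let $w(R)$ be this user's factor, scaled to have minimum $1$. Privacy gives $1\le w\le e^\epsilon$.

Let $\lambda$ be the law of the user's next message at a fixed reference record. Let $g_s(R)$ be the density of message $s$ with respect to $\lambda$. Privacy of the transcripts before and after this round gives $|\log g_s(R)|\le2\epsilon$.

If the records are drawn independently from $P$, the factorization makes them independent given the past. The messages of round $t$ are then conditionally independent, and this user's message has density

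$$m_P(s)=P[wg_s]/P[w]\in[e^{-2\epsilon},e^{2\epsilon}].$$

Define a reference transcript law $\mathbb Q_S$ by drawing the messages of round $t$ independently with densities $m_{P_t}$. It does not depend on $\zeta$. Under this law, the transcript before round $t$, together with $S_1,\dots,S_{t-1}$, is independent of $S_t,\dots,S_r$.

Direct calculation gives

$$m_{P^\zeta}(s)-m_{P_t}(s)=\frac{(P^\zeta-P_t)[w(g_s-1)]-(m_{P_t}(s)-1)\,(P^\zeta-P_t)[w]}{P^\zeta[w]}.$$

Here $|g_s-1|$ and $|m_{P_t}-1|$ are at most $C\epsilon$. The objects $w$, $g_s$ and $\lambda$ are determined by the past and $s$. Lemma 7 therefore applies conditionally on the past and $S_1,\dots,S_{t-1}$:

$$\mathbb E\,\mathrm{KL}(m_{P_t}\|m_{P^\zeta})\le\mathbb E\int\frac{(m_{P^\zeta}-m_{P_t})^2}{m_{P^\zeta}}\,d\lambda\le C\epsilon^2D^{-(k+1)}.$$

Let $\mathbb P_S^\zeta$ be the true transcript law. The chain rule gives

$$\mathbb E_S\,\mathrm{KL}(\mathbb Q_S\|\mathbb P_S^\zeta)\le Cnr\epsilon^2D^{-(k+1)}.$$

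By Pinsker's inequality and the triangle inequality through $\mathbb Q_S$,

$$\tfrac13\le\mathbb E_S\,\mathrm{TV}(\mathbb P_S^{+1},\mathbb P_S^{-1})\le C\sqrt{nr\epsilon^2D^{-(k+1)}}.$$

This proves (5). □

### 6.5 Completing the Proofs

*Theorem 2(b).* By Lemma 5, the numbers $\eta$, $\Lambda$, $L$ and the ratio in (9) are absolute constants. Inequalities (8) and (9) give $|\mu|/3\ge(c/k)^m$, so Lemma 8 applies. □

*Theorem 1(b).* Since $\psi$ is analytic and not a polynomial, some interval satisfies (J1). For $r=1$ we do not need (J2), and (9) bounds $|\mu|$ below by a constant. For small $\delta_0$, one round would require $n\epsilon^2\ge cd^{k+1}$. This contradicts $n\epsilon^2\le2d^{k+\theta}$, because $d$ is large. □

*Theorem 1(c).* Inequalities (8) and (9) give $|\mu|/3\ge\exp(-CK^r)$. If $r\le\log_K\log(1/\delta)-C'$ for a large constant $C'$, then $\delta\le|\mu|/3$. Also $r=O(\log\log d)$, so $d\ge8rk$ and (5) again contradicts $n\epsilon^2\le2d^{k+\theta}$. □

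## 7. Related Work

We discuss work on incomplete data, work on interaction in the local model, and the origins of our techniques.

Weighted estimation with missing regressors is developed by Robins, Rotnitzky and Zhao [18]. Its two-phase LDP implementation is due to Ono and Minami [16]. Kormos and van der Vaart [14] construct efficient doubly robust estimators under a fixed local privacy mechanism. Without privacy, Ray Choudhury et al. [17] study logistic regression with missing covariates of unknown distribution. Diakonikolas, Kane and Pittas [7] prove statistical query lower bounds for Gaussian data that may be missing not at random. These works do not address the number of rounds that a missingness model requires.

Kasiviswanathan et al. [13] first separated interactive from noninteractive local learning. Smith, Thakurta and Upadhyay [19] raised the question for convex optimization. Daniely and Feldman [6] and Dagan and Feldman [5] prove exponential one-round lower bounds for linear classification, and [5] also treats specially constructed convex losses. Both papers ask for multi-round bounds. Our theorems give such bounds for a different problem. Joseph, Mao and Roth [12] separate numbers of rounds through pointer chasing. Butucea, Rohde and Steinberger [4] show that a second round improves the rate for a quadratic functional.

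Polynomial approximation was used for noninteractive logistic regression by Zheng, Mou and Wang [20], and Algorithm 1 follows that idea. Padé approximation and Hankel criteria are classical [1]. Lemma 7 follows the Fourier method of Blum et al. [2], and hiding a signal by matching moments follows [5, 8]. Revealing one level per round is familiar from pointer chasing. Our main technical contribution is Lemmas 5 and 6, which nest such levels inside an exactly specified missingness model at a cost matching the order of Padé approximation.

## 8. Conclusion

Under (A1)–(A3) and the polynomial budgets of Theorem 1, with $k$ large enough, the two phases of private IPW fit into two rounds exactly when the weight function is rational. Otherwise the number of rounds grows as $\log\log(1/\delta)$. For the logistic mechanism, we determined this number up to an additive constant and found the asymptotic exponent of $d$ for every fixed number of rounds.

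We leave open polynomial weights of degree exactly $k$, matching bounds for budgets below $d^2/\epsilon^2$, and the optimal power of $1/\delta$ in (4). It is also open whether the upper bounds for nonrational weights hold without (A3).
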